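# Reweighting Works Before the Weights Can Be Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. (2025) showed that weighted empirical risk minimization controls the excess risk on large-margin and low-variance regions, provided that the ideal weight has first been estimated to the accuracy sought for the predictor. We remove this proviso. Suppose the hypothesis class has dimension $d$ and the weight is close to a known linear space of dimension $m$. Then $\tilde O((d+\sqrt{dm})/\varepsilon)$ samples suffice for weighted excess risk $\varepsilon$, in place of $\tilde O((d+m)/\varepsilon)$. This holds for every covariate distribution and every loss covered by their general theorem, which corresponds to $m=1$. For binary classification we determine the minimax rate up to a universal constant, and attain it without tuning parameters. The gain holds for every convex weight class of pseudo-dimension $m$ and is impossible for some non-convex ones.

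## 1 Introduction

When noise varies over the input space, a predictor should be most accurate where the labels are most reliable. Zhang et al. (2025) formalize this as follows. Let $z=(x,y)$, let $f^*\in\mathcal F$ be the target, and put $\Delta_f=\ell(f;z)-\ell(f^*;z)$. Suppose that
$$\mathbb E[\Delta_f\mid x]=\omega^*(x)D_f(x),\qquad \mathbb E[\Delta_f^2\mid x]\le D_f(x)\le b .$$
The weight $\omega^*$ is the margin in classification and a multiple of the inverse variance in regression. The weighted excess risk $\mathcal R(f)=\mathbb E[\omega^{*2}D_f]$ controls all the conditional risks at once:
$$\mathbb E[\Delta_f\mid \omega^*\ge c]\le \frac{\mathcal R(f)}{c\,\mathbb P(\omega^*\ge c)}. \tag{1}$$

Their main result, Theorem 4.7, starts from a function $\widehat\omega$ with $\mathbb E(\widehat\omega-\omega^*)^2\le\varepsilon/b$. It shows that empirical risk minimization (ERM) weighted by $\widehat\omega$ achieves $\mathcal R\lesssim\varepsilon$ from $\tilde O(d/\varepsilon)$ samples. Producing $\widehat\omega$ in an $m$-dimensional model costs about $m/\varepsilon$ further samples, and this dominates whenever the noise is more complex than the target.

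We show that most of this cost is avoidable. To rank two hypotheses, a weight need only be nonnegative and weakly correlated with $\omega^*$. Such weights can be found long before $\omega^*$ can be estimated to accuracy $\varepsilon$.

**Contribution.**

- For general losses, we replace the single accurate $\widehat\omega$ by an $m$-dimensional space that contains an accurate weight somewhere. The price is $\tilde O(\sqrt{dm}/n)$ (Theorem 4.4). No condition is placed on the covariate distribution.
- For classification, we prove upper and lower bounds that match in $n$, $d$, $m$ and the confidence level, including logarithms (Theorems 4.1 and 4.2).
- The gain holds for all convex weight classes (Remark 1), but pseudo-dimension alone does not permit it (Theorem 4.3).

| | ERM | Two-step weighted ERM | This paper |
|---|---|---|---|
| Classification | $O(\sqrt{d/n})$ | $\tilde O\big(\frac{d+m}{n}\big)$ | $\Theta\big(\frac{d\log(en/d)+\sqrt{dm}}{n}\big)$ |
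| Classification, $m=\sqrt{dn}$ | $O((d/n)^{1/2})$ | $\tilde O((d/n)^{1/2})$ | $\Theta((d/n)^{3/4})$ |
| General loss | $O(\sqrt{d/n})$ | $\tilde O(d/n)$ plus the squared error of $\widehat\omega$ | $\tilde O\big(\frac{d+\sqrt{dm}}{n}\big)$ |

*Table 1. Bounds on $\mathcal R$ when $\omega^*$ lies in a known space of dimension $m\le n$. The confidence level and the boundedness and Lipschitz constants are fixed.*

## 2 Related Work

**Empirical risk minimization.** Fast rates under Bernstein and margin conditions are developed by Bartlett et al. (2005) and Massart and Nédélec (2006). Hanneke et al. (2026) obtain the optimal rate under Tsybakov noise by isolating regions of different noise levels. These bounds concern the unweighted excess risk and restrict the mass of the noisy region. We make no such restriction.

**Estimated weights.** The closest work is Zhang et al. (2025). General analyses of learning with an estimated weight or other nuisance (Foster and Syrgkanis, 2023; van der Laan, 2026) likewise bound the risk through the estimation error of the nuisance. Our bounds do not pass through that error.

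**Reject option and selective risk.** Bousquet and Zhivotovskiy (2021) obtain fast rates by allowing abstention. Zhang et al. (2023, Theorem 8) bound the risk on an unknown informative region, with a sample size linear in the VC dimension of the class of regions. Sun et al. (2026) study fast rates over a class of groups.

**Detection and weak instruments.** It is classical that detecting an $m$-dimensional signal costs $\sqrt m$ while estimating it costs $m$ (Ingster and Suslina, 2003). Our lower bound uses the sparse priors of that literature. The same threshold governs inference with many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022), and our classification weights adapt the jackknife first stage of Angrist et al. (1999). Learning a test direction on a split sample is also an established idea (Kim and Ramdas, 2024).

The work here is to make such comparisons uniform over a hypothesis class, with the right dependence on $d$ and without assumptions on leverage. We borrow pairwise tournaments (Le Cam, 1973; Birgé, 2006), betting tests (Waudby-Smith and Ramdas, 2024), and the PAC-Bayes margin argument (Langford and Shawe-Taylor, 2002).

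## 3 A Road Map

**Notation.** The sample $z_1,\dots,z_n$ is i.i.d. The letter $C$ and the symbol $\lesssim$ refer to universal constants, and $\tilde O$ hides logarithms. We write $\tau=\log(e/\delta)$ and $t_\pm=\max(\pm t,0)$. Products and absolute values of vectors are coordinatewise. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The usual measurability conventions apply.

**Problem setup.** The class $\mathcal F$ consists of functions $\mathcal X\to[-1,1]$, contains $f^*$, and has pseudo-dimension at most $d$, where $1\le d\le n$.

**Assumption 1.** For all $f,f'\in\mathcal F$,
$$|\Delta_f|\le a,\qquad |\ell(f;z)-\ell(f';z)|\le L|f(x)-f'(x)|,\qquad \mathbb E[\Delta_f\mid x]\ge0\ \text{ a.s.}$$

**Assumption 2.** There are functions $\omega^*:\mathcal X\to[0,c_1]$ and $D_f:\mathcal X\to[0,b]$, unknown to the learner, such that $\mathbb E[\Delta_f\mid x]=\omega^*D_f$ and $\mathbb E[\Delta_f^2\mid x]\le D_f$.

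These are the conditions of Zhang et al. (2025). They display the first identity of Assumption 2 after integrating over $x$, but their proof uses the conditional form.

The learner is given a linear space $V$ of bounded functions, independent of the sample, with dimension at most $m$, where $m\ge1$. Put
$$V_{c_1}=\{v\in V:\|v\|_\infty\le c_1\},\qquad \mathcal A=\min_{v\in V_{c_1}}\mathbb E(v-\omega^*)^2 .$$

Here is the idea, informally, for two classifiers. Let $g\ge0$ be the vector of margins on their disagreement region, and let $\hat g$ be a least-squares fit from independent labels. Its squared error is about $m$, so it is useless as an estimate when $\|g\|^2\ll m$. Nevertheless
$$\langle|\hat g|,g\rangle\ge\langle\hat g,g\rangle\approx\|g\|^2,$$
while a comparison weighted by $|\hat g|$ has noise of order $\sqrt m$. The comparison therefore succeeds once $\|g\|^2\gg\sqrt m$. The proofs develop this in two ways.

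- In classification, each hypothesis proposes its own weights. Chaining in a metric defined by the leverage scores shows that uniformity over $\mathcal F$ costs a factor $\sqrt d$.
- For general losses, the conditional variances are unknown and the noise may be skewed. We build a list of weights by stochastic gradient steps, show that one of them is good, and validate the list on fresh data.

## 4 Main Results

We treat classification and regression first, then general losses. Proofs are in the appendices.

### 4.1 Classification without a margin condition

Let $y$ and all $f\in\mathcal F$ take values in $\{-1,1\}$, let $\ell$ be the 0–1 loss, and let $f^*$ be a Bayes classifier. Both assumptions hold with $\omega^*=|\mathbb E[y\mid x]|$, $D_f=\mathbb 1\{f\ne f^*\}$ and $c_1=1$.

**Definition 1 (Reweighted elimination).** Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(v(x_i))_{i\le n}:v\in V\}$. Draw independent fair coins $\beta_i\in\{0,1\}$. For $f,f'\in\mathcal F$, set
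$$w_i^{f}=(1-\beta_i)\Big(\Big|2\sum_{j\ne i}\Pi_{ij}\beta_jy_jf(x_j)\Big|+\Pi_{ii}\Big),\qquad T(f,f')=\sum_{i}w_i^{f'}\big(\ell(f;z_i)-\ell(f';z_i)\big).$$
Let $\mathcal F^0$ contain one member of $\mathcal F$ for each labeling of $x_1,\dots,x_n$ realized by $\mathcal F$. For $k=0,\dots,\lceil\log_2n\rceil$, let
$$\mathcal F^{k+1}=\{f\in\mathcal F^k:\ T(f,f')\le 2^{-k}n/8\ \text{ for all }f'\in\mathcal F^k\}.$$
Return any member $\hat f$ of the last nonempty set.

The procedure uses neither $\delta$ nor $\mathcal A$. Define
$$\mathfrak r=\frac{d\log(en/d)+\tau+\sqrt{m(d+\tau)}}{n}.$$

**Theorem 4.1 (Risk bound for classification).** For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathcal R(\hat f)\lesssim \mathcal A+\mathfrak r .$$

Every term of $\mathfrak r$ is needed.

**Theorem 4.2 (Matching lower bound).** There is a universal $\delta_0>0$ with the following property. If $\delta\le\delta_0$ and $d,m,\tau\le n$, then there are a class $\mathcal F$ of VC dimension at most $d$ and a space $V$ of dimension at most $m$ such that every estimator, possibly randomized or improper, satisfies
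$$\mathbb P\big(\mathcal R(\hat f)\ge \mathfrak r/C\big)>\delta$$
for some distribution with $f^*\in\mathcal F$ and $\omega^*\in V$.

The hard distributions have $\omega^*\in\{0,\frac12,1\}$. For them, (1) at $c=\frac12$ is an equality up to a factor of two. The resulting conditional risk bound is therefore optimal as well.

**Remark 1 (Convex weight classes).** Zhang et al. (2025) assume that $\omega^*$ lies in a class $\mathcal W$ of finite pseudo-dimension. If $\mathcal W$ is convex with pseudo-dimension $m$, its span has dimension at most $m+1$, so our bounds apply with $\mathcal A=0$. To see this, let $w_0,\dots,w_k\in\mathcal W$ be affinely independent. Choose $k$ points on which the functions $w_j-w_0$ are linearly independent. The restriction of $\mathcal W$ to these points has an interior point, which witnesses shattering. Hence $k\le m$.

Without convexity, the linear dependence on $m$ can be necessary.

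**Theorem 4.3 (Non-convex weight classes).** If $Cd\le m\le\sqrt{dn}$, there are a class $\mathcal F$ of VC dimension $d$ and a class $\mathcal W$ of pseudo-dimension at most $m$ with the following property. Every estimator has $\mathcal R(\hat f)\gtrsim m/n$ with probability at least $\delta_0$, for some distribution with $f^*\in\mathcal F$, $\omega^*\in\mathcal W$ and $\mathbb E\,\omega^{*2}\le m/n$.

On these distributions $\widehat\omega\equiv0$ has squared error at most $m/n$. Thus the term $\mathcal A$ in Theorem 4.1 cannot be improved in this range either.

**Remark 2 (Nonparametric weights).** Suppose spaces $V_m$ are available with $\mathcal A\lesssim m^{-2\nu}$, and fix $d$ and $\delta$. Optimizing $m$ in Theorem 4.1 gives the rate $n^{-4\nu/(4\nu+1)}$, against $n^{-2\nu/(2\nu+1)}$ for the two-step bound. The first beats the ERM bound $n^{-1/2}$ once $\nu>1/4$. The second needs $\nu>1/2$.

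### 4.2 Heteroscedastic regression

Let $y=f^*(x)+\sigma(x)\xi$, where $\sigma^2\ge c_3>0$.

**Corollary 1.** In each of the following settings, some estimator satisfies the stated bound with probability at least $1-\delta$. The hidden constants depend only on $c_2$, $c_3$ and $\kappa$.

(a) Suppose that, given $x$, the noise $\xi$ has mean zero, variance one and $|\xi|\le c_2$. If $\sigma^2\le1/\gamma$ with $\gamma\le1$, and $1/\sigma^2\in V$, then
$$\mathbb E\frac{(\hat f-f^*)^2}{\sigma^2}=\tilde O\Big(\frac{d+\sqrt{dm}}{\sqrt\gamma\,n}\Big).$$

(b) Suppose that, given $x$, the noise $\xi$ has median zero and a density at least $\kappa$ on $[-2/\sqrt{c_3},2/\sqrt{c_3}]$. If $1/\sigma\in V$, then, with no upper bound on $\sigma$,
$$\mathbb E\frac{(\hat f-f^*)^2}{\sigma^2}=\tilde O\Big(\frac{d+\sqrt{dm}}{n}\Big).$$

Setting (a) is that of Zhang et al. (2025), whose Theorems 4.5 and 4.6 give $\tilde O((d/\gamma+m)/n)$. Since $\sqrt{dm/\gamma}\le d/\gamma+m$, our bound is never worse, up to logarithms.

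### 4.3 General case

Put
$$\bar u=d\log\frac{e(1+L/a)n}{d}+\tau,\qquad \bar{\mathfrak r}=(1+ac_1)\,\frac{\bar u+\min\big\{m\log n,\ \sqrt{m\bar u\log^3n}\big\}}{n}.$$

**Theorem 4.4 (Risk bound for general losses).** Let Assumption 1 hold, and let $c_1>0$ and $\delta\in(0,1)$. There is an estimator $\hat f\in\mathcal F$ such that, with probability at least $1-\delta$,
$$\sup_{v\in V_{c_1}}\mathbb E\Big[v\Delta_{\hat f}-\tfrac12v^2\Delta_{\hat f}^2\Big]\le C\bar{\mathfrak r}. \tag{2}$$
If Assumption 2 also holds, then on the same event
$$\mathcal R(\hat f)\le\inf_{v\in V_{c_1}}\mathbb E\big[(v-\omega^*)^2D_{\hat f}\big]+2C\bar{\mathfrak r}\le b\mathcal A+2C\bar{\mathfrak r}. \tag{3}$$

**Remark 3 (Comparison with Theorem 4.7 of Zhang et al.).** Given their $\widehat\omega$, take $V=\operatorname{span}\{\widehat\omega\}$. Then $b\mathcal A\le\varepsilon$ and $\log n\le\bar u$, so
$$\mathcal R(\hat f)\le\varepsilon+C(1+ac_1)\bar u/n.$$
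Their other two conclusions, on $\mathbb E[\widehat\omega^2D_{\hat f}]$ and $\mathbb E[\widehat\omega\omega^*D_{\hat f}]$, follow from $\widehat\omega^2\le2\omega^{*2}+2(\widehat\omega-\omega^*)^2$ and Cauchy–Schwarz. Their guarantee is thus the case $m=1$, with $1+ac_1$ in place of the factor $a^2c_1^2$. By Theorem 4.2, the dependence of (3) on $d$, $m$ and $n$ is optimal up to logarithms for all $m\le n$.

## 5 Discussion, Limitation, and Future Work

For linear or convex weight models, the price of an unknown weight is the geometric mean of the two estimation rates $d/n$ and $m/n$. In classification this is exact for the worst pair $(\mathcal F,V)$. Particular pairs may allow faster rates.

Several questions remain. For general losses our bounds match only up to logarithms, and we do not claim that Corollary 1 is optimal for regression, in particular in $\gamma$. We retain the assumption $f^*\in\mathcal F$. Our estimators are statistical constructions, and we report no experiments: Definition 1 enumerates the labelings of the sample, and the estimator of Theorem 4.4 takes time exponential in $\bar u$. We do not know whether ERM with one well-chosen weight can attain the same rate.

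## Appendix A Proofs and Discussions

### A.1 Proof of Theorem 4.1

Condition on $x_1,\dots,x_n$ and identify hypotheses with their sign vectors. Put $u=d\log(en/d)+\tau$. By Sauer's lemma, $|\mathcal F^0|\le e^u$. Any tail bound used at level $e^{-Cu}$ therefore holds simultaneously over all triples of hypotheses, outside an event of probability a small multiple of $\delta$. We choose constants so that the failures in Steps 1 and 2 total at most $\delta/2$.

Let $g_i=\omega^*(x_i)$, $g^\perp=g-\Pi g$, $p_i=\Pi_{ii}$ and $\Pi^\circ=\Pi-\operatorname{diag}(p)$. Since $\Pi$ is a projection,
$$\|\Pi^\circ\|\le1,\qquad \sum_j(\Pi^\circ_{ij})^2\le p_i\le1,\qquad\sum_ip_i\le m. \tag{4}$$
The signs $\zeta_i=y_if^*(x_i)$ are independent with means $g_i$. Put $\xi=\zeta-g$ and $Z=2\beta\zeta-g$. The coordinates of $Z$ are independent, centered and bounded by 3. For $f\in\mathcal F^0$, let
$$I_f=\{i:f(x_i)\ne f^*(x_i)\},\qquad \hat R(f)=\sum_{i\in I_f}g_i^2,\qquad s^f=ff^*,\qquad q^f=\Pi^\circ(s^fZ).$$
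Then
$$w^f=(1-\beta)\big(|q^f+\Pi^\circ(s^fg)|+p\big),$$
$$T(f,f^*)=\langle \mathbb 1_{I_f}w^{f^*},g+\xi\rangle,\qquad T(f^*,f)=-\langle \mathbb 1_{I_f}w^{f},g+\xi\rangle .$$
Finally, set
$$\Gamma=u+\sqrt{m(d+\tau)}+\|g^\perp\|^2,\qquad E(f)=\Gamma+\sqrt{\Gamma\hat R(f)}.$$

**Step 1: the noise.** Let $\bar f$ stand either for $f$ throughout this step or for $f^*$ throughout. We show that, in both cases,
$$|\langle\mathbb 1_{I_f}w^{\bar f},\xi\rangle|\lesssim E(f)\quad\text{for all }f\in\mathcal F^0. \tag{5}$$

For $f,f'$ with disagreement set $J$, let $\rho(f,f')^2=\sum_{i\in J}p_i$. By (4), the matrices $\Pi^\circ\operatorname{diag}(s^f-s^{f'})$ and $\operatorname{diag}(\mathbb 1_J)\Pi^\circ\operatorname{diag}(s^{f''})$ have Frobenius norm at most $2\rho(f,f')$ and operator norm at most 2. Lemma B.2 gives, for all triples $f,f',f''$,
$$\|q^f-q^{f'}\|+\|\mathbb 1_Jq^{f''}\|\lesssim\rho(f,f')+\sqrt u .$$
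Let $\alpha^f=(1-\beta)\mathbb 1_{I_f}(|q^{\bar f}|+p)$, so that $\alpha^{f^*}=0$. Since $|\mathbb 1_{I_f}-\mathbb 1_{I_{f'}}|=\mathbb 1_J$ and $\|\mathbb 1_Jp\|\le\rho(f,f')$,
$$\|\alpha^f-\alpha^{f'}\|\lesssim\rho(f,f')+\sqrt u. \tag{6}$$
Also $\Pi^\circ(s^{\bar f}g)=g-g^\perp-2\Pi(\mathbb 1_{I_{\bar f}}g)-ps^{\bar f}g$, so
$$\|\mathbb 1_{I_f}w^{\bar f}-\alpha^f\|\le4\sqrt{\hat R(f)}+\|g^\perp\|. \tag{7}$$

Now condition also on $\beta$ and $\beta\zeta$. This fixes all the vectors in (6) and (7). They are supported on $\{i:\beta_i=0\}$, where the $\xi_i$ remain independent, centered and bounded.

Let $\mathcal P\ni f^*$ be a maximal $\sqrt u$-separated subset of $(\mathcal F^0,\rho)$. By (6), the process $\langle\alpha^f,\xi\rangle$ has sub-Gaussian increments on $\mathcal P$ with respect to $C\rho$. The diameter is at most $\sqrt m$. By Lemma B.1(a), applied to the measure proportional to $p$, the covering number at radius $r\sqrt m$ is at most $(C/r^2)^d$. Lemma B.3 gives
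$$\max_{f\in\mathcal P}|\langle\alpha^f,\xi\rangle|\lesssim\sqrt{m(d+\tau)}.$$

For any $f$, pick $f'\in\mathcal P$ with $\rho(f,f')\le\sqrt u$. By (6) and (7), the vector $\mathbb 1_{I_f}w^{\bar f}-\alpha^{f'}$ has norm at most $C(\sqrt u+\hat R(f)^{1/2}+\|g^\perp\|)$. By Hoeffding's inequality, its inner product with $\xi$ is at most $C\sqrt u$ times that norm in absolute value, for all $f$. This proves (5).

**Step 2: the signal.** We return to conditioning on $x_1,\dots,x_n$ only. The leverage term in the weights compensates for the deleted diagonal:
$$(\Pi^\circ g)_i+p_i=g_i-g_i^\perp+p_i(1-g_i)\ge g_i-g_i^\perp .$$
Since $g\ge0$, it follows that
$$\langle\mathbb 1_{I_f}w^{f^*},g\rangle\ge\sum_{i\in I_f}(1-\beta_i)g_i^2-\|g^\perp\|\sqrt{\hat R(f)}+(1-\beta)^\top BZ,\qquad B=\operatorname{diag}(\mathbb 1_{I_f}g)\Pi^\circ .$$
By Hoeffding's inequality, the sum is at least $\hat R(f)/2-C(u\hat R(f))^{1/2}$. The last term equals
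$$\tfrac12\langle\Pi^\circ(\mathbb 1_{I_f}g),Z\rangle+(\tfrac12-\beta)^\top BZ.$$
Here $B$ has zero diagonal, $\|B\|_F^2\le\hat R(f)$ and $\|B\|\le1$. Hoeffding's inequality and Lemma B.2 bound this term in absolute value by $C((u\hat R(f))^{1/2}+u)$. Combining with (5), and using $w^f,g\ge0$, we get for all $f\in\mathcal F^0$
$$T(f,f^*)\ge\tfrac12\hat R(f)-CE(f),\qquad T(f^*,f)\le CE(f). \tag{8}$$

**Step 3: elimination.** Let $r_k=2^{-k}n$. Choose $C'\ge2$ so that $CE(f)\le r/8$ whenever $\hat R(f)\le r$ and $r\ge C'\Gamma$. Suppose that $f^*\in\mathcal F^k$ and $\hat R\le r_k$ on $\mathcal F^k$, as is true for $k=0$. If $r_k\ge C'\Gamma$, then (8) shows that $f^*$ survives and that every survivor has $\hat R\le r_k/2$. The sets are nested and $\Gamma\ge1$, so $\hat R(\hat f)\le C'\Gamma$.

Finally, Lemma B.1(b), applied to $\omega^{*2}|f-f^*|/2$, gives $n\mathcal R(f)\le2\hat R(f)+Cu$ for all $f\in\mathcal F$. For the minimizer $v$ defining $\mathcal A$, Bernstein's inequality gives
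$$\|g^\perp\|^2\le\sum_i(v-\omega^*)^2(x_i)\le2n\mathcal A+C\tau.$$
These two events fail with total probability at most $\delta/2$. ∎

### A.2 Proofs of Theorems 4.2 and 4.3

Let $t=\log(1/\delta)$, which is of the order of $\tau$. It suffices to give one construction for each of
$$d\log(en/d),\qquad t,\qquad \sqrt{mt}\ \ (m\ge t),\qquad \sqrt{md}\ \ (m\ge d),$$
since $n\mathfrak r$ is of the order of the largest. In each construction, the leftover probability mass sits on one extra point where all hypotheses agree. We bound the failure probability under a prior.

**The term $d\log(en/d)$.** This follows the argument of Massart and Nédélec (2006) for rich classes. Take $d$ groups of $N=\max(256,\lfloor\sqrt{n/d}\rfloor)$ points. Each point has mass $p=c\log N/n$, where $c=1/(256\log256)$. Hypotheses equal $+1$ at exactly one point per group. Let $\omega^*\equiv\frac12$, let $V$ be the constants, and draw $f^*$ uniformly.

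Comparison with the all-negative target bounds the mutual information between $f^*$ and the sample by $ndp$. The prior probability of matching a fixed guess in at least half the groups is at most $2^dN^{-d/2}\le N^{-3d/8}$. By Fano's inequality, any guess from the data does so with probability at most
$$\frac{ndp+\log2}{\frac38d\log N}\le\frac23 .$$
Hence, with probability at least $1/3$, the estimator errs somewhere in at least half the groups, and $\mathcal R(\hat f)\ge pd/8$.

**The term $t$.** Take one point with mass $t/(4n)$, margin 1 and a uniformly random label. It is unseen and misclassified with probability at least $\frac12e^{-t/2}>\delta$.

**The square-root terms.** Take $k\le m$ groups of $N=\lfloor m/k\rfloor$ points, each of mass $1/(2n)$. Let $V$ be the functions supported on these points. Let $\mathcal F$ be the classifiers that are constant on each group, and give group $j$ an independent uniform sign $\sigma_j$. Independently, each point is *active* ($\omega^*=1$) with probability $\pi\le\frac12$, and has $\omega^*=0$ otherwise. The extra point has $\omega^*=0$. Assume $N\pi\ge1/7$.

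Let $n_x$ be the number of times that $x$ is sampled. Then $\mathbb P(n_x\ge1)\le\frac12$ and $\mathbb E2^{n_x}<2$. By Markov's inequality, with probability at least $1/6$, group $j$ has at least $N/4$ unseen points and satisfies $\sum_x2^{n_x}\le12N$. Condition on covariates with this property.

Given $\sigma_j=\pm1$, the labels at a seen point $x$ of the group all equal $\pm1$ with probability $\pi$, and are uniform otherwise. Put $q=(1-\pi)2^{-n_x}$. The Hellinger affinity of these two laws is
$$1-(\sqrt{q+\pi}-\sqrt q)^2\ge1-\min\{\tfrac12,\ \pi^22^{n_x}/2\}\ge\exp(-\pi^22^{n_x}).$$
Affinities multiply, and the other groups carry no information about $\sigma_j$. By Le Cam's inequality, every guess of $\sigma_j$ errs with probability at least $\frac14e^{-24N\pi^2}$.

Apply this to the majority value of $\hat f$ on the unseen points of the group. With at least that probability, $N/8$ or more of them are misclassified. Given the data and the signs, unseen points are still active independently with probability $\pi$. By the Paley–Zygmund inequality, a binomial variable with mean $\lambda$ is at least $\lambda/2$ with probability at least $\lambda/(4+4\lambda)$. Therefore the event
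$$B_j=\{\text{group }j\text{ contributes at least }N\pi/(32n)\text{ to }\mathcal R(\hat f)\}$$
has probability at least $c_0e^{-24N\pi^2}$, for a universal $c_0>0$.

- If $m\ge t$, take $k=1$ and $\pi=\sqrt{t/(48m)}$. Then $\mathcal R(\hat f)\gtrsim\sqrt{mt}/n$ with probability at least $c_0\sqrt\delta>\delta$.
- If $m\ge d$, take $k=d$ and $\pi=1/(2\sqrt N)$. Then $\mathbb P(B_j)\ge c'=c_0e^{-6}$. With probability at least $c'/2$, at least $c'd/2$ of these events occur, and then $\mathcal R(\hat f)\gtrsim d\sqrt N/n\gtrsim\sqrt{dm}/n$.

This proves Theorem 4.2.

For Theorem 4.3, use the last construction with $N=\lfloor(m/(C_0d))^2\rfloor$, where $C_0=2/c'$. If $C_0d\le m\le\sqrt{dn}$, then $N\ge1$ and $dN\le n$. Let $\mathcal W$ be the indicators of sets of at most $m$ of the $dN$ points. The expected number of active points is at most $m/(2C_0)$, so $\omega^*\notin\mathcal W$ with probability at most $c'/4$. Hence, with probability at least $c'/4$, both $\omega^*\in\mathcal W$ and $\mathcal R(\hat f)\gtrsim d\sqrt N/n\gtrsim m/n$. Every member of $\mathcal W$ has second moment at most $m/(2n)$. ∎

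### A.3 Proof of Corollary 1

(a) The squared loss satisfies Assumption 1 with $a=L=4+4c_2/\sqrt\gamma$. Put $\kappa_0=c_3/(4+4c_3)$. Then
$$\mathbb E[\Delta_f\mid x]=(f-f^*)^2,\qquad \mathbb E[\Delta_f^2\mid x]=(f-f^*)^4+4\sigma^2(f-f^*)^2\le\sigma^2(f-f^*)^2/\kappa_0.$$
Apply (2) with $c_1=1$ and $v=\kappa_0/\sigma^2$.

(b) Use the absolute loss, for which $a=2$ and $L=1$. Given $x$, the density of $y$ on $[-1,1]$ is at least $v=\kappa/\sigma$, so $v\le\frac12$. Moreover,
$$\mathbb E[\Delta_f\mid x]=2\int_{f^*}^{f}\big(\mathbb P(y\le t\mid x)-\tfrac12\big)dt\ge v(f-f^*)^2,\qquad\Delta_f^2\le(f-f^*)^2 .$$
Apply (2) with $c_1=1$ and this $v$. ∎

### A.4 Proof of Theorem 4.4

Split the sample into five batches of size $N=\lfloor n/5\rfloor$. We may assume $N\ge\max(3,d)$, since the left side of (2) never exceeds $\frac12$.

Let $\lambda=1+L/a$. Choose a net $\mathcal F_0\subset\mathcal F$ of radius $d/(\lambda N)$ in the empirical $L_1$ distance of the first batch. By Lemma B.1(a), we can take $\log|\mathcal F_0|\lesssim\bar u$. Let $f_0$ be the net point closest to $f^*$. Lemma B.1(b), applied to $\min(\lambda|f-f^*|,1)\ge|\Delta_f|/a$, shows that with probability at least $1-\delta/2$,
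$$N\,\mathbb E|\Delta_{f_0}|/(2a)\le s,\qquad s=C\bar u. \tag{9}$$
Take this $C$ large enough that also $6|\mathcal F_0|e^{-s}\le\delta/2$, and condition on a first batch satisfying (9).

For each ordered pair $f,f'\in\mathcal F_0$, run the test of Lemma B.4 on the other four batches, with
$$h_{f,f'}=\frac{\ell(f;z)-\ell(f';z)}{2a}.$$
Say that $f'$ *defeats* $f$ if the test rejects. Return an undefeated member of $\mathcal F_0$, or any member if there is none.

By Assumption 1, both $\mathbb E[h_{f_0,f}\mid x]_+$ and $\mathbb E[h_{f,f_0}\mid x]_-$ are at most $\mathbb E[\Delta_{f_0}\mid x]/(2a)$. By (9), Lemma B.4 and a union bound, the following hold with probability at least $1-\delta/2$:

- $f_0$ is undefeated.
- $f_0$ defeats every $f\in\mathcal F_0$ for which $N\mathbb E[\bar vh_{f,f_0}-\frac12\bar v^2h_{f,f_0}^2]\ge S$ for some $\bar v\in V$ with $\|\bar v\|_\infty\le1$. Here $S$ is as in Lemma B.4.

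So $\hat f$ is undefeated and admits no such $\bar v$. The map $t\mapsto t-t^2/2$ is 2-Lipschitz on $[-1,1]$. With $\bar h=\Delta_{\hat f}/(2a)$, (9) therefore gives
$$N\mathbb E[\bar v\bar h-\tfrac12\bar v^2\bar h^2]\le S+2s\quad\text{for all }\bar v\in V\text{ with }\|\bar v\|_\infty\le1 .$$
Given $v\in V_{c_1}$, let $M=\max(1,2ac_1)$ and $\bar v=2av/M$. Then $v\Delta_{\hat f}=M\bar v\bar h$. Since $M\ge1$,
$$\mathbb E[v\Delta_{\hat f}-\tfrac12v^2\Delta_{\hat f}^2]\le M(S+2s)/N\lesssim\bar{\mathfrak r}.$$
This is (2). Under Assumption 2, the left side is at least $\frac12\mathcal R(\hat f)-\frac12\mathbb E[(v-\omega^*)^2D_{\hat f}]$, which gives (3). ∎

## Appendix B Technical Lemmas

The first three lemmas are standard. Throughout, $s\ge1$.

**Lemma B.1 (Haussler, 1995, 1992).** Let $\mathcal U$ be a class of $[-1,1]$-valued functions with pseudo-dimension at most $k$, where $k\ge1$.

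(a) For every probability measure $Q$ and $r\in(0,1]$, an $r$-separated subset of $\mathcal U$ in $L_1(Q)$ has at most $(C/r)^k$ elements.

(b) Let $\varphi(z,\cdot):[-1,1]\to[0,1]$ be $\lambda$-Lipschitz, where $\lambda\ge1$. For $N\ge k$ i.i.d. points, with probability at least $1-e^{-s}$, all $g\in\mathcal U$ satisfy
$$N\mathbb E\varphi(z,g(z))\le2\sum_{i\le N}\varphi(z_i,g(z_i))+C\big(k\log(e\lambda N/k)+s\big).$$

Part (b) is the relative deviation inequality of Haussler (1992), with the covering numbers supplied by (a).

**Lemma B.2.** Let $(\eta_i,Z_i)$ be independent pairs of centered variables bounded by 3, and let $B$ be a fixed matrix. With probability at least $1-Ce^{-s}$,
$$\|BZ\|\lesssim\|B\|_F+\sqrt s\,\|B\|.$$
If $B$ has zero diagonal, then with the same probability
$$|\eta^\top BZ|\lesssim\sqrt s\,\|B\|_F+s\|B\|.$$

*Proof.* For a vector $X$ with independent centered coordinates bounded by 3, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives $|X^\top AX-\mathbb EX^\top AX|\lesssim\sqrt s\|A\|_F+s\|A\|$ with probability at least $1-2e^{-s}$. Taking $A=B^\top B$ proves the first bound. For the second, decoupling (de la Peña and Montgomery-Smith, 1995) gives $\mathbb P(|\eta^\top BZ|>t)\le C\,\mathbb P(C|\eta^\top BZ'|>t)$, where $Z'$ is an independent copy of $Z$. Apply Hanson–Wright to $X=(\eta,Z')$. ∎

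**Lemma B.3 (Dudley; see Vershynin, 2018, Theorem 8.1.6).** Let a centered process on a finite metric space $(\mathcal P,\rho)$ satisfy $\|X_f-X_{f'}\|_{\psi_2}\le\rho(f,f')$. Let $\mathcal N(r)$ be the covering number at radius $r$. With probability at least $1-2e^{-s}$,
$$\max_{f,f'}|X_f-X_{f'}|\lesssim\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr+\sqrt s\,\operatorname{diam}\mathcal P .$$

The last lemma is the core of Theorem 4.4.

**Lemma B.4 (A one-sided test with learned weights).** Let $N\ge3$ and
$$S=C_*\Big(s+\min\big\{m\log N,\ \sqrt{sm\log^3N}\big\}\Big),$$
where $C_*$ is a sufficiently large universal constant. There is a test, depending only on $V,m,N,s$, based on $4N$ i.i.d. copies of a pair $(x,h)$ with $|h|\le1$, with the following properties. Write $\mu(x)=\mathbb E[h\mid x]$.

(i) If $N\mathbb E\mu_+\le s$, it rejects with probability at most $e^{-s}$.

(ii) If $N\mathbb E\mu_-\le s$ and $N\mathbb E[vh-\frac12v^2h^2]\ge S$ for some $v\in V$ with $\|v\|_\infty\le1$, it rejects with probability at least $1-5e^{-s}$.

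*Proof.* No constant $C$ below depends on $C_*$. If $S>N$, then (ii) is vacuous and we never reject. So assume $S\le N$. Under (ii) we have $\mathbb E[v^2h^2]\le2\mathbb E[vh]$. After shrinking $v$, we may therefore assume
$$N\mathbb E[vh]=S,\qquad N\mathbb E[v^2h^2]\le2S. \tag{10}$$

**Validation.** Split the data into four batches of size $N$. The first three will produce a finite list $\mathcal L$ of weights $w:\mathcal X\to[0,\frac12]$. Reject if, on the fourth batch,
$$\max_{w\in\mathcal L}\sum_i\log(1+w(x_i)h_i)\ge\log|\mathcal L|+2s .$$
Under (i), $\mathbb E\prod_i(1+w(x_i)h_i)\le e^{s/2}$ for each $w$. Markov's inequality and a union bound prove (i).

From now on assume (ii), and define
$$\mathcal G(w)=N\mathbb E[wh-2w^2h^2].$$
We have $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le\frac12$. By Markov's inequality, $\sum_i\log(1+w(x_i)h_i)\ge\mathcal G(w)-s$ with probability at least $1-e^{-s}$. It therefore suffices to show that, with probability at least $1-4e^{-s}$,
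$$\max_{w\in\mathcal L}\mathcal G(w)\ge\log|\mathcal L|+3s. \tag{11}$$

**The case $m\le s\log N$.** Here $S=C_*(s+m\log N)$. Let $\mathcal L$ consist of the functions $v'_+/8$, where $v'$ runs over a $1/N$-net of the sup-norm unit ball of $V$. We can take $|\mathcal L|\le(3N)^m$. By (10),
$$\mathcal G(v_+/8)\ge(S-s)/8-S/16.$$
Passing to the net loses at most 1, so (11) holds.

**The case $m>s\log N$.** Now
$$S\ge C_*\sqrt{sm\log^3N}\ge C_*s\log^2N. \tag{12}$$
We will use twice that, for $X\sim\mathcal N(0,\sigma^2)$,
$$\mathbb E\min(X^2,1)\ge\tfrac12\min(\sigma^2,1). \tag{13}$$

*Step 1: high-leverage points.* Choose a basis $\phi$ of $V$, scaled so that $\|\theta\|\le\|\langle\theta,\phi\rangle\|_\infty$ for all $\theta$. Let $A=I+\sum h_i^2\phi(x_i)\phi(x_i)^\top$, summed over the first batch. Apply Lemma B.1(b) to the squares of the functions $h\langle\theta,\phi\rangle$ clipped to $[-1,1]$. With probability at least $1-e^{-s}$, for all $\theta$,
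$$N\mathbb E\min(h^2\langle\theta,\phi\rangle^2,1)\le2\theta^\top A\theta+Cm\log N .$$
(If $m>N$, this is trivial.) Averaging over $\theta\sim\mathcal N(0,A^{-1})$ and using (13) gives
$$N\mathbb E\min(h^2\phi^\top A^{-1}\phi,1)\le\bar m,\qquad \bar m=Cm\log N.$$
Let $H=\{x:\phi^\top A^{-1}\phi>1\}$ and $\Psi_0=\mathbb 1_{H^c}A^{-1/2}\phi$. Then $\|\Psi_0\|\le1$ and
$$N\mathbb E[h^2\mathbb 1_H]\le\bar m,\qquad N\mathbb E[h^2\|\Psi_0\|^2]\le\bar m. \tag{14}$$

*Step 2: preconditioning.* Let $B=I+\sum h_i^2\Psi_0(x_i)\Psi_0(x_i)^\top$, summed over the second batch. Put $\Psi=B^{-1/2}\Psi_0$, so that $\|\Psi\|\le\|\Psi_0\|$, and put $\Lambda=128\log^2N$. We claim that, with probability at least $1-e^{-s}$,
$$N\mathbb E\min(h^2\langle\theta,\Psi\rangle^2,1)\le\Lambda\|\theta\|^2+9s\quad\text{for all }\theta. \tag{15}$$

Write $X=h\Psi_0(x)$ and $\chi_\vartheta=\mathbb 1\{|\langle\vartheta,X\rangle|>\frac12\}$. For each $\vartheta$, the variable $\exp(\frac N2\mathbb E\chi_\vartheta-\sum_i\chi_\vartheta(X_i))$ has mean at most 1. Integrate over the prior $\vartheta\sim\mathcal N(0,\sigma^2I)$, with $\sigma^{-2}=32\log(2N)$. Markov's inequality and the Donsker–Varadhan formula give, with probability at least $1-e^{-s}$, for all $\theta$,
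$$\mathbb E_{\vartheta\sim\mathcal N(\theta,\sigma^2I)}\Big[\tfrac N2\mathbb E\chi_\vartheta-\sum_i\chi_\vartheta(X_i)\Big]\le16\log(2N)\|\theta\|^2+s .$$
The Gaussian average of $\chi_\vartheta$ is at least $\frac12$ when $|\langle\theta,X\rangle|>1$. It is at most $1/N$ when $|\langle\theta,X\rangle|\le\frac14$, because $\|X\|\le1$. Thus
$$\tfrac N4\mathbb P(|\langle\theta,X\rangle|>1)\le\#\{i:|\langle\theta,X_i\rangle|>\tfrac14\}+1+16\log(2N)\|\theta\|^2+s .$$
Apply this to $\theta/\sqrt t$ and integrate over $t\in[1/N,1]$. We get
$$N\mathbb E\min(\langle\theta,X\rangle^2,1)\le64\sum_i\langle\theta,X_i\rangle^2+\Lambda\|\theta\|^2+5+4s\le\Lambda\,\theta^\top B\theta+9s.$$
Replacing $\theta$ by $B^{-1/2}\theta$ proves (15).

Write $v=\langle\theta_v,\phi\rangle$ and $\theta^*=B^{1/2}A^{1/2}\theta_v$. Then $\langle\theta^*,\Psi\rangle=v\mathbb 1_{H^c}$. Also $\|\theta^*\|^2\le1+\sum h_i^2v(x_i)^2$, summed over the first two batches. By (10) and Chernoff's bound, with probability at least $1-e^{-s}$,
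$$\|\theta^*\|^2\le1+4(e-1)S+s\le9S. \tag{16}$$
Condition on first and second batches that satisfy (14)–(16).

*Step 3: the list.* Let $F$ be the odd function with $F'(t)=\min\{1,(\frac32-|t|)_+\}$. It is the identity on $[-\frac12,\frac12]$, and $F'$ is 1-Lipschitz. Hence, for all $t$ and all $|r|\le\frac14$,
$$|F(t)|\le\min(|t|,1),\qquad 0\le1-F'(t)\le2|F(t)|,\qquad |F(t+r)-F(t)-rF'(t)|\le2r^2|F(t)|. \tag{17}$$
Write $F_\theta=F(\langle\theta,\Psi\rangle)$ and $F'_\theta=F'(\langle\theta,\Psi\rangle)$.

Cut the third batch into $K=\lceil144s\rceil$ blocks of size $k=\lfloor N/K\rfloor\ge N/(2K)$. The *step* from $\theta$ on a block leads to $\theta+\eta\hat g$, where
$$\hat g=\frac Nk\sum_{i\in\text{block}}h_iF'_\theta(x_i)\Psi(x_i)-4\Lambda\theta,\qquad\eta=\min\Big\{\frac{2880}S,\ \frac1{4\|\hat g\|}\Big\}.$$
Start from $\theta=0$ and go through the blocks in order, either taking or skipping each step. The list $\mathcal L$ contains $|F_\theta|/2$ for the endpoints of all $2^K$ such paths. It also contains $\alpha\mathbb 1_H$, where $\alpha=\min\{\frac12,S/(16\bar m)\}$. Thus $\log|\mathcal L|\le K$. By (12),
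$$K\Lambda/S\le C/C_*,\qquad K\Lambda\bar m/S^2\le C/C_*. \tag{18}$$

If $N\mathbb E[h\mathbb 1_H]\ge S/4$, then (14) and (18) give $\mathcal G(\alpha\mathbb 1_H)\ge\alpha S/8\ge K+3s$, and (11) holds. We may therefore assume the opposite, which implies
$$N\mathbb E[|\mu|\mathbb 1_H]\le S/4+2s. \tag{19}$$
It remains to find a good path. The objects introduced from here on are used only in the analysis.

*Step 4: trimming.* Averaging (15) over $\theta\sim\mathcal N(0,Q)$ and using (13) gives
$$N\mathbb E\min(h^2\Psi^\top Q\Psi,1)-2\Lambda\operatorname{tr}Q\le18s\quad\text{for all }Q\succeq0.$$
The left side is the minimum, over measurable $\kappa(x,h)\in[0,1]$, of
$$N\mathbb E[1-\kappa]+\operatorname{tr}\big(Q\,(N\mathbb E[\kappa h^2\Psi\Psi^\top]-2\Lambda I)\big).$$
This expression is affine and continuous in each argument, and the set of $\kappa$ is convex and weakly compact in $L_2$. By Sion's minimax theorem, a single $\kappa$ keeps it at most $18s$ for all $Q\succeq0$.

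Let $\tilde h$ equal $h$ with probability $\kappa(x,h)$ and $0$ otherwise, and let $\tilde\mu=\mathbb E[\tilde h\mid x]$. Taking $Q=0$, and then scaling $Q$ to infinity, gives
$$N\mathbb E|\tilde\mu-\mu|\le N\mathbb P(\tilde h\ne h)\le18s,\qquad N\mathbb E[\tilde h^2\Psi\Psi^\top]\preceq2\Lambda I. \tag{20}$$
Define
$$\Phi(\theta)=N\mathbb E[\tilde\mu F_\theta]-2\Lambda\|\theta\|^2,\qquad G(\theta)=N\mathbb E|\tilde\mu F_\theta|\ge\Phi(\theta).$$
If $\Phi(\theta)\ge0$, then $2\Lambda\|\theta\|^2\le G(\theta)$. Since $|\tilde\mu|\le\mu+2\mu_-+|\tilde\mu-\mu|$, the bounds (15), (17) and (20) then give
$$\mathcal G(|F_\theta|/2)\ge\tfrac12\big(G(\theta)-20s-\Lambda\|\theta\|^2-9s\big)\ge G(\theta)/4-15s .$$
So (11) holds if some path ends with $\Phi\ge0$ and $G\ge5K$.

*Step 5: progress on one block.* We claim that if $\Phi(\theta)\ge0$ and $G(\theta)<5K$, then the step on a fresh block raises $\Phi$ by at least 20 with probability at least $\frac12$.

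Let $g=\nabla\Phi(\theta)=N\mathbb E[\tilde\mu F'_\theta\Psi]-4\Lambda\theta$. By (10), (17), (19) and (20),
$$\langle g,\theta^*\rangle\ge S-(S/4+2s)-18s-2G(\theta)-4\Lambda\|\theta\|\|\theta^*\| .$$
By (16) and $2\Lambda\|\theta\|^2<5K$, the last term is at most $19\sqrt{K\Lambda S}$. By (18), $\langle g,\theta^*\rangle\ge S/2$. Hence
$$\|g\|^2\ge S/36. \tag{21}$$
Next, (17) shows that for every vector $r$ with $\|r\|\le\frac14$,
$$\Phi(\theta+r)\ge\Phi(\theta)+\langle g,r\rangle-r^\top Wr,\qquad W=2N\mathbb E\big[|\tilde\mu F_\theta|\Psi\Psi^\top\big]+2\Lambda I. \tag{22}$$
The first summand of $W$ has trace at most $10K$.

Let $\tilde g$ be $\hat g$ computed with $\tilde h_i$ in place of $h_i$. By (20), $\mathbb P(\tilde g\ne\hat g)\le18s/K\le\frac18$. The mean of $\tilde g$ is $g$. By (14) and (20), its covariance $\Sigma$ satisfies $\Sigma\preceq4K\Lambda I$ and $\operatorname{tr}\Sigma\le2K\bar m$. Using (18) and (21),
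$$\mathbb P\big(\langle g,\tilde g\rangle<\tfrac12\|g\|^2\big)\le\frac{16K\Lambda}{\|g\|^2}\le\frac18,$$
$$\mathbb E[\tilde g^\top W\tilde g]\le(10K+2\Lambda)\|g\|^2+40K^2\Lambda+4K\Lambda\bar m\le\frac\iota8S\|g\|^2,$$
where $\iota=C/C_*$. So, with probability at least $\frac58$,
$$\langle g,\hat g\rangle\ge\tfrac12\|g\|^2,\qquad\|\hat g\|^2\le\hat g^\top W\hat g\le\iota S\|g\|^2 .$$
On this event, for $C_*$ large, (22) and (21) show that the step raises $\Phi$ by at least
$$\eta\|g\|^2\big(\tfrac12-2880\iota\big)\ge\frac{\eta\|g\|^2}4\ge\min\Big\{20,\ \frac1{96\sqrt\iota}\Big\}=20 .$$

*Step 6: a good path.* Consider the path that takes a step exactly when $G(\theta)<5K$ and the step raises $\Phi$ by at least 20. This rule depends on the unknown distribution, but it produces one of the $2^K$ listed paths. Along it $\Phi\ge0$, and it stops moving once $G\ge5K$.

Let $Y_j=1$ if the path has stopped before block $j$ or takes the step on block $j$, and let $Y_j=0$ otherwise. By Step 5, $Y_j$ has conditional mean at least $\frac12$ given the earlier blocks. If the path ends with $G<5K$, then $\Phi<5K$ at its endpoint, so $\sum_jY_j<K/4$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-K/8}\le e^{-s}$.

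Adding the failure probabilities of (14), (15) and (16), we conclude that (11) holds with probability at least $1-4e^{-s}$. This proves (ii). ∎
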